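# The Condition Number of the IDR($s$) Basis for Random and for Optimal Shadow Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IDR($s$) approximation of a bilinear form $\mathbf u^\top f(A)\mathbf v$ uses a non-orthogonal Krylov basis $V_m$, which depends on a sequence of shifts and on a shadow matrix. We study its condition number in exact arithmetic. For every shadow matrix, the condition number is bounded below by the progress of GMRES on the shifted systems. Our further results fix $s$ and assume that $\|q(A)\mathbf v\|$ is comparable to the maximum of $|q|$ on a continuum $E$, for polynomials $q$ of degree less than $2m$. For a Gaussian shadow matrix and arbitrary shifts, we bound the condition number above and below, with high probability, in terms of one explicit deterministic quantity. For shifts in $E$ with a limit distribution, and subexponential comparability constants, we find the exact exponential growth rate for a Gaussian shadow matrix and for the best complex one. In the first case growth is subexponential exactly when the balayage of the shift distribution is the equilibrium measure of $E$. In the second it is subexponential exactly when this balayage is at most $s+1$ times the equilibrium measure.

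## 1. Introduction

This paper concerns the Krylov basis behind the approximation
$$\mathbf u^\top f(A)\mathbf v\approx \mathbf u^\top V_mf(H_m)\mathbf e_1,\qquad AV_m=V_mH_m+h_{m+1,m}\mathbf v_{m+1}\mathbf e_m^\top, \tag{1.1}$$
where $A\in\mathbb R^{n\times n}$, $\|\mathbf v\|=1$, and $\|\cdot\|$ is the 2-norm. Xue, Yue and Gu [20] generate (1.1) by the Induced Dimension Reduction (IDR($s$)) process [1, 18]. Its recurrences are short, but its basis is not orthogonal. Their bound for $\|H_m\|$ involves $\kappa(V_m)=\|V_m\|\|V_m^\dagger\|$, and they name ill-conditioning as a limitation of the method without estimating it. The process has two sets of free parameters, the shifts $\mu_j$ and the shadow matrix $P$. We ask how large $\kappa(V_m)$ is, and how much of it a better shadow matrix could remove.

For polynomial bases prescribed in advance, such questions have a long history. Gautschi [6] found the growth factor $1+\sqrt2$ of the monomial basis on $[-1,1]$, and Beckermann [2] proved exponential lower bounds for Krylov matrices. Shen and Serkh [15] describe the growth for monomials on general sets by a level curve of the Green function. Fischer and Reichel [4] and Reichel [13] showed that suitably ordered Fejér points and Leja points give Newton bases with subexponential growth. Philippe and Reichel [12] discuss such bases in Krylov methods.

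The IDR($s$) basis is only partly prescribed. Its polynomials are products of a factor that vanishes at the shifts and a Lanczos-type factor determined by $P$ [8, 16]. Orthonormalization within blocks bounds $\|V_m\|$ [19], and Sonneveld [17] gave a statistical model of the residuals for random $P$. We know of no earlier estimate for the growth of $\|V_m^\dagger\|$.

We prove three results.

- Theorem 3.1 bounds $\kappa(V_m)$ from below for every $A$, $\mathbf v$ and $P$ for which the process runs.
- Theorem 3.6 gives two-sided bounds for Gaussian $P$ and arbitrary, even adaptive, shifts. It assumes the norm comparison in Hypothesis 3.2, which holds for large banded Toeplitz matrices with a central unit starting vector.
- Theorem 3.8 gives the exact growth rates for Gaussian $P$ and for the best complex $P$. It assumes in addition that the comparison constants are subexponential, and that the shifts lie in the set $E$ of the hypothesis and have a limit distribution.

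Both rates are those of a Newton basis with $s$ auxiliary nodes per shift. A random shadow matrix acts as if these nodes ignored the shifts, and the best one acts as if they were repelled by the shifts. For IDR(1) on a segment with all shifts at its midpoint, the growth factors per step are $\sqrt3$ and $\sqrt2$.

Section 2 describes the process in terms of polynomials. Section 3 contains the main results, Section 4 evaluates them for Toeplitz matrices, and Section 5 concludes. The probabilistic estimate is proved in Appendix A.

## 2. The IDR($s$) method

Throughout, $A$ and $\mathbf v$ are real, $s\ge1$, and $m=J(s+1)$ with $J\ge2$. The vectors $\mathbf v,A\mathbf v,\dots,A^{m-1}\mathbf v$ are assumed linearly independent. The shifts and the $n\times s$ matrix $P=[\mathbf p_1,\dots,\mathbf p_s]$ may be complex.

The process starts with the Arnoldi vectors $\mathbf v_1=\mathbf v,\dots,\mathbf v_{s+1}$. For $i=s+1,\dots,m-1$ it sets $j=\lfloor i/(s+1)\rfloor$ and forms
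$$\mathbf w_i=\mathbf v_i-\sum_{\ell=1}^s c_{i\ell}\mathbf v_{i-\ell},\qquad\text{with }P^\top\mathbf w_i=0. \tag{2.1}$$
It then obtains $\mathbf v_{i+1}$ by orthonormalizing $(A-\mu_jI)\mathbf w_i$ against $\mathbf v_{j(s+1)+1},\dots,\mathbf v_i$. Thus $V_m$ consists of blocks $0,\dots,J-1$, each with $s+1$ orthonormal columns. *No breakdown* means that all the matrices $P^\top[\mathbf v_{i-s},\dots,\mathbf v_{i-1}]$ are nonsingular.

Let $\mathbb P_d$ be the complex polynomials of degree less than $d$. We identify $q\in\mathbb P_m$ with $q(A)\mathbf v$, so that $\mathbf v_i$ has degree exactly $i-1$. Define
$$L_a(q)=\mathbf p_a^\top q(A)\mathbf v,\qquad \Omega_j(z)=\prod_{i=1}^j(z-\mu_i),$$
$$\mathcal N_j=\{q:\ L_a(z^lq)=0\ \text{ for }1\le a\le s,\ 0\le l<j\}.$$
Write $D_\chi q$ for the quotient in the division of $q$ by a polynomial $\chi$. Let $T_j$ be the projector on $\mathbb P_m$ that deletes the first $j$ blocks of an expansion in the basis $V_m$.

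**Lemma 2.1.**

(i) Without breakdown, $T_jq\in\Omega_j\mathcal N_j$ and $q-T_jq\in\mathbb P_{j(s+1)}$ for all $q\in\mathbb P_m$.

(ii) Without breakdown, $\max_{j<J}\|T_j\|\le\kappa(V_m)\le2J\max_{j<J}\|T_j\|$.

(iii) Let $\pi_1,\dots,\pi_{J-1}$ be monic of degree $s$, and put $\chi_j=\Omega_j\pi_1\cdots\pi_j$. There are shadow matrices without breakdown for which every $T_j$ is arbitrarily close to $\chi_jD_{\chi_j}$.

*Proof.* (i) This is the known description of the IDR spaces [16]. The spaces $\Omega_j\mathcal N_j$ decrease with $j$, because $(z-\mu_j)\mathcal N_j\subset\mathcal N_{j-1}$. By induction, the vector in (2.1) is $\Omega_{j-1}q$ with $q\in\mathcal N_{j-1}$. Then $0=L_a(\Omega_{j-1}q)=L_a(z^{j-1}q)$, so $q\in\mathcal N_j$. Hence block $j$ and all later blocks lie in $\Omega_j\mathcal N_j$. The earlier blocks span $\mathbb P_{j(s+1)}$.

(ii) We have $T_j=V_mZ_jV_m^\dagger$ with a coordinate projector $Z_j$, which gives the first inequality. Also $\|V_m\|\le\sqrt J$. For $\mathbf x$ in the range of $V_m$, block $j$ of $V_m^\dagger\mathbf x$ has norm $\|(T_j-T_{j+1})\mathbf x\|$, where $T_J=0$. This gives the second inequality.

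(iii) Following an idea of Greenbaum for three-term recurrences [7], treat the $c_{i\ell}$ as free parameters. The degree rises at each step, so the basis is always defined and depends continuously on them.

Suppose all $c_{is}\ne0$. Put $\mathbf y_i=\mathbf e_i\in\mathbb C^s$ for $i\le s$, and $\mathbf y_i=\sum_\ell c_{i\ell}\mathbf y_{i-\ell}$ for $s<i<m$. Any $s$ consecutive $\mathbf y_i$ are independent. Therefore any $P$ with $P^\top\mathbf v_i=\mathbf y_i$ produces these coefficients without breakdown.

Such coefficients are dense, so it suffices to find unrestricted coefficients with $T_j=\chi_jD_{\chi_j}$. Suppose block $j-1$ spans $\chi_{j-1}\mathbb P_{s+1}$, as block $0$ does. At $i=j(s+1)$ choose $\mathbf w_i$ proportional to $\chi_{j-1}\pi_j$, and take $c_{i\ell}=0$ in the next $s$ steps. Then block $j$ spans $\chi_j\mathbb P_{s+1}$. The range of $T_j$ therefore consists of the multiples of $\chi_j$ in $\mathbb P_m$. ∎

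We call $P$ *Gaussian* if its entries are independent real standard normal variables. For fixed shifts, breakdown then has probability zero. Indeed, $\mathbf v_i$ is determined by the vectors $P^\top A^l\mathbf v$ with $l\le i-2$. Given these, $P^\top A^{i-1}\mathbf v$ has a density on $\mathbb R^s$. So $P^\top\mathbf v_i$ almost surely avoids the span of its $s-1$ predecessors.

## 3. Conditioning analysis of the IDR($s$) basis

### 3.1. A lower bound for every shadow matrix

Let $g_d(\mu)=\min\{\|q(A)\mathbf v\|:\deg q\le d,\ q(\mu)=1\}$. This is the residual norm after $d$ steps of GMRES for $(A-\mu I)\mathbf x=\mathbf v$.

**Theorem 3.1.** If there is no breakdown, then
$$\kappa(V_m)\ \ge\ \max_{1\le j<J}\frac{g_{j(s+1)-1}(\mu_j)}{g_{m-1}(\mu_j)}.$$

*Proof.* Let $q$ attain $g_{m-1}(\mu_j)$. By Lemma 2.1(i), $q-T_jq$ has degree less than $j(s+1)$ and equals $1$ at $\mu_j$. Its norm is thus at least $g_{j(s+1)-1}(\mu_j)$. On the Krylov space, $I-T_j=V_m(I-Z_j)V_m^\dagger$ has norm at most $\kappa(V_m)$. ∎

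A well-conditioned basis therefore requires GMRES to nearly stagnate at each shift, from the step at which that shift is used.

### 3.2. Faber expansions

Let $E\subset\mathbb C$ be compact and connected, with more than one point and with connected complement. We write $\|\cdot\|_E$ for the maximum norm on $E$ and for the operator norms it induces.

**Hypothesis 3.2.** For some $M\ge1$ and all $q\in\mathbb P_{2m}$,
$$M^{-1}\|q\|_E\le\|q(A)\mathbf v\|\le M\|q\|_E .$$

Let $\psi$ map $|w|>1$ conformally onto $\mathbb C\setminus E$, with $\psi(w)\sim cw$ at infinity and $c>0$. Let $\varphi=\psi^{-1}$. For $h$ analytic at infinity, let $\langle h\rangle_l$ be the coefficient of $w^{-l}$ in $h(\psi(w))$. Our theorems are invariant under a common positive scaling of $A$, $E$ and the shifts. We therefore take $c=1$ in all lemmas and proofs.

Put $B=mM/\delta$, where $\delta\in(0,1]$ is a failure probability and equals $1$ in deterministic statements. The letter $C$ denotes constants depending only on $s$, and $x\lesssim y$ means $x\le B^Cy$. By Lemma 2.1(ii) and Hypothesis 3.2,
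$$\kappa(V_m)\lesssim\max_{j<J}\|T_j\|_E\lesssim\kappa(V_m). \tag{3.1}$$

The Faber polynomial $\Phi_l$ is the polynomial part of $\varphi^l$. It is monic of degree $l$. In an expansion $q=\sum\hat q_l\Phi_l$, the number $\hat q_l$ is the coefficient of $w^l$ in $q(\psi(w))$. The maximum principle gives
$$|q(\psi(w))|\le|w|^{\deg q}\|q\|_E,\qquad\text{and hence}\qquad|\hat q_l|\le\|q\|_E. \tag{3.2}$$
In particular, monic polynomials have $\|q\|_E\ge1$.

For $x\in E$, apply Koebe's estimates [3, Ch. 2] to the univalent function $\xi\mapsto1/(\psi(1/\xi)-x)$. On the circle $|w|=1+1/m$ they give
$$\Big|\frac{w\psi'(w)}{\psi(w)-x}\Big|\le2m+1,\qquad|\psi(w)-x|\ge\frac1{m(m+1)}.$$
Write $q[x,y]$ for the divided difference. Cauchy's formula on the image of this circle yields
$$\|\Phi_l\|_E\lesssim1\quad(l\le m),\qquad|q[x,y]|\lesssim\|q\|_E\quad(q\in\mathbb P_m,\ x,y\in E). \tag{3.3}$$
Taking the polynomial part of $\varphi^l/\chi$ gives
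$$D_\chi\Phi_l=\sum_{i=0}^l\langle1/\chi\rangle_{l-i}\,\Phi_i. \tag{3.4}$$

For a linear map $Q$ from $\mathbb P_m$ to the polynomials, define $Q'q=Q(zq)-zQq$ on $\mathbb P_{m-1}$. Note that $(\chi Q)'=\chi Q'$.

**Lemma 3.3.** (i) We have $\|Q'\|_E\le8\|Q\|_E$. If $Q1=0$, then also $\|Q\|_E\lesssim\|Q'\|_E$.

(ii) For every monic $\chi$, with $D_\chi$ acting on $\mathbb P_m$,
$$\|\chi D_\chi\|_E\lesssim\|\chi\|_E\max_{l<m}|\langle1/\chi\rangle_l|\lesssim\|\chi D_\chi\|_E.$$

*Proof.* (i) Replacing $z$ by $z-z_0$ with $z_0\in E$ does not change $Q'$, and $E$ has diameter at most $4$. This gives the first bound. If $Q1=0$, a telescoping sum on monomials shows that $(Qq)(x)=\big(Q'q[x,\cdot]\big)(x)$. Now use (3.3).

(ii) The first bound follows from (3.2)–(3.4). For the second, we may assume $\deg\chi\ge1$. The values of $D_\chi'$ are constants, so $\|\chi\|_E\|D_\chi'\|_E=\|(\chi D_\chi)'\|_E$. By (i), $\|\chi\|_E\|D_\chi\|_E\lesssim\|\chi D_\chi\|_E$. Finally, $\langle1/\chi\rangle_l$ is the zeroth Faber coefficient of $D_\chi\Phi_l$. ∎

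### 3.3. Gaussian shadow matrices

The only probabilistic input is the next lemma, which does not involve the shifts. Its proof is in Appendix A.

**Lemma 3.4.** Assume Hypothesis 3.2 and let $P$ be Gaussian. With probability at least $1-\delta$, for all $j<J$ we have $\mathbb P_m=\mathbb P_{js}\oplus(\mathcal N_j\cap\mathbb P_m)$, and the projector $S_j$ onto the second summand satisfies $\|S_j\|_E\lesssim1$.

For the lower bound, we need to know that certain polynomials cannot be small wherever $\Omega_j$ is large.

**Lemma 3.5.** Let $k\ge s$, $K\ge1$ and $\deg R\le k$. Suppose that $\|R\|_E\le e^K\max_{k-s\le i\le k}|\hat R_i|$. Then every polynomial $\Omega$ of degree $j\ge1$ satisfies
$$\|\Omega\|_E\|R\|_E\le e^{C(\sqrt{jK}+K)}\|\Omega R\|_E.$$

*Proof.* We use the following form of Beurling's projection theorem [5, Ch. III, §9]. Let $G$ be analytic with $|G|\le1$ in the unit disc, and let $0<\varepsilon\le1/2$. If $\min_{|x|=r}|G(x)|\le\theta$ for all $r\in[1-\varepsilon,1)$, then $|G(x)|\le\theta^{c_0\varepsilon}$ for $|x|\le1/4$, where $c_0>0$ is an absolute constant.

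Take $\|R\|_E=1$ and $G(x)=x^kR(\psi(1/x))$. Then $|G|\le1$, and the Taylor coefficients of $G$ begin with $\hat R_k,\dots,\hat R_{k-s}$. Hence $\max_{|x|=1/4}|G(x)|\ge4^{-s}e^{-K}$.

By the maximum principle, each circle $|x|=r<1$ contains a point where $|\Omega(\psi(1/x))|\ge\|\Omega\|_E$. If $r\ge1-\varepsilon$, then (3.2) applied to $\Omega R$ shows that at this point
$$|G(x)|\le\theta:=(1-\varepsilon)^{-j}\|\Omega R\|_E/\|\Omega\|_E.$$
Thus $\theta^{c_0\varepsilon}\ge4^{-s}e^{-K}$. Choose $\varepsilon=\min\{1/2,\sqrt{K/j}\}$. ∎

The condition number is governed by the following quantity, which depends only on $E$, $s$, $m$ and the shifts:
$$\Gamma_m=\max\big\{\|\Omega_j\|_E\,|\langle1/\Omega_j\rangle_l|:\ 0\le j<J,\ 0\le l<m-js\big\}. \tag{3.5}$$

**Theorem 3.6.** Assume Hypothesis 3.2, let $P$ be Gaussian, and put $B=mM/\delta$. With probability at least $1-\delta$, simultaneously for all complex shifts for which there is no breakdown,
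$$B^{-C}e^{-C\sqrt{m\log B}}\;\Gamma_m\ \le\ \kappa(V_m)\ \le\ B^C\,\Gamma_m,$$
where $C$ depends only on $s$.

*Proof.* Work on the event of Lemma 3.4. Fix $j$, and put $k=js$ and $Q=S_jD_{\Omega_j}$. Both $T_jq$ and $\Omega_jQq$ lie in $\Omega_j\mathcal N_j$ and differ from $q$ by an element of $\mathbb P_{j+k}$. These two spaces intersect in $\Omega_j(\mathcal N_j\cap\mathbb P_k)=\{0\}$. Together with (3.4), this gives
$$T_j=\Omega_jQ,\qquad Q\Phi_l=\sum_{i=k}^l\langle1/\Omega_j\rangle_{l-i}\,S_j\Phi_i. \tag{3.6}$$
Hence $\|T_j\|_E\lesssim\Gamma_m$, and (3.1) gives the upper bound.

For the lower bound, the terms with $j=0$ in (3.5) are at most $1$, so let $j\ge1$. Take $q\in\mathbb P_{m-1}$ and $R=Q'q$. Then $R\in\mathcal N_j+z\mathcal N_j\subset\mathcal N_{j-1}$. Moreover,
$$\Omega_jR=T_j'q=z(q-T_jq)-\big(zq-T_j(zq)\big)$$
has degree at most $j+k$, so $\deg R\le k$. It follows that
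$$R=S_{j-1}R=\sum_{i=k-s}^k\hat R_i\,S_{j-1}\Phi_i .$$
Lemma 3.5 therefore applies with $K=C\log B$. It gives
$$\|\Omega_j\|_E\|Q'\|_E\lesssim e^{C\sqrt{m\log B}}\|T_j'\|_E.$$
Since $Q1=0$, Lemma 3.3(i) and (3.1) yield
$$\|\Omega_j\|_E\|Q\|_E\lesssim e^{C\sqrt{m\log B}}\kappa(V_m).$$
Finally, $S_j$ does not alter Faber coefficients of index at least $k$. By (3.6), for $k+l<m$ the $k$th Faber coefficient of $Q\Phi_{k+l}$ is $\langle1/\Omega_j\rangle_l$. Thus $|\langle1/\Omega_j\rangle_l|\lesssim\|Q\|_E$, which completes the proof. ∎

*Remark.* The shifts in Theorem 3.6 may depend on $P$, so minimal-residual choices are covered. The exponent $C$ obtained from the proof is large. The theorem identifies the growth of $\kappa(V_m)$ but does not give useful numbers for small $m$.

### 3.4. Exact growth rates and the best shadow matrix

Fix shifts $\mu_1,\mu_2,\ldots\in E$ such that $\frac1j\sum_{i\le j}\delta_{\mu_i}$ converges weakly to a measure $\nu$. For a probability measure $\lambda$ on $E$, define
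$$U_\lambda(z)=\int\log|z-\zeta|\,d(\nu+s\lambda)(\zeta),\qquad\gamma_\lambda=\max_EU_\lambda,$$
$$\rho(\lambda)=\sup\Big(\{1\}\cup\{|w|:\ |w|>1,\ U_\lambda(\psi(w))\le\gamma_\lambda\}\Big).$$
Let $\omega$ be the equilibrium measure of $E$. Let $\hat\nu$ be the balayage of $\nu$, that is, the unique probability measure on $\partial E$ with the same logarithmic potential as $\nu$ outside $E$.

The maximum principle gives
$$\gamma_\lambda\le\max_{|w|=r}U_\lambda(\psi(w))\le\gamma_\lambda+(s+1)\log r\qquad(r>1). \tag{3.7}$$
Compare this with (3.2) and let $r\downarrow1$. For polynomials $\chi_j$ of degree $j(s+1)$, we obtain
$$\tfrac1j\log|\chi_j|\to U_\lambda\text{ locally uniformly off }E\quad\Longrightarrow\quad\tfrac1j\log\|\chi_j\|_E\to\gamma_\lambda. \tag{3.8}$$
The potential of $\omega$ is $\log|\varphi|$ off $E$ and $0$ on $E$. So the same argument gives $\frac1j\log\|\Omega_j\|_E\to\gamma_\omega$.

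**Lemma 3.7.** Let $X_0=1$. Let each $X_j$ be analytic and zero-free off $E$, with $X_j(z)\sim z^{j(s+1)}$ at infinity. If $\frac1j\log|X_j|\to U_\lambda$ locally uniformly off $E$, then
$$\max_{j<J,\ l<m}e^{j\gamma_\lambda}|\langle1/X_j\rangle_l|=\rho(\lambda)^me^{o(m)}.$$

*Proof.* The function $\Theta(z)=\exp\int\log(z-\zeta)\,d(\nu+s\lambda)(\zeta)$ is single-valued off $E$, because $E$ is connected and the total mass is an integer. For each $\varepsilon>0$, the functions $(X_j/\Theta^j)^{\pm1}$ are analytic at infinity and are $O(e^{\varepsilon j})$ on $|w|=e^\varepsilon$. For $j<J$, their coefficients of index less than $m$ are therefore $O(e^{2\varepsilon m})$. Multiplying series, we may replace $X_j$ by $\Theta^j$ at the cost of a factor $e^{o(m)}$.

Put $\rho=\rho(\lambda)$ and $h(w)=e^{\gamma_\lambda}/\Theta(\psi(w))$. Since $|h|<1$ for $|w|>\rho$, the coefficient of $w^{-l}$ in $h^j$ has modulus at most $\rho^l$. This proves the upper bound. If $\rho=1$, the term $j=l=0$ gives the lower bound.

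If $\rho>1$, choose $w_0$ with $|w_0|=\rho$ and $|h(w_0)|=1$. The function
$$\frac1{1-h(w)/h(w_0)}=\sum_{j\ge0}\Big(\frac{h(w)}{h(w_0)}\Big)^j\qquad(|w|>\rho)$$
extends meromorphically to $|w|>1$ and has a pole at $w_0$. Multiply it by a fixed polynomial in $1/w$ so that its only singularity in $|w|\ge\rho$ is a simple pole at $w_0$. The coefficient of $w^{-(m-1)}$ in the product is asymptotic to a nonzero multiple of $w_0^m$. Only the terms with $j<J$ contribute to this coefficient, and the lower bound follows. ∎

**Theorem 3.8.** Fix $s$, $E$, and shifts in $E$ with limit distribution $\nu$. For each $m=J(s+1)$, let $(A,\mathbf v)$, depending on $m$, satisfy Hypothesis 3.2 with $M=e^{o(m)}$.

(a) For Gaussian shadow matrices, $\kappa(V_m)^{1/m}\to\rho(\omega)$ almost surely.

(b) There is a probability measure $\lambda_*$ on $E$ that minimizes $\gamma_\lambda$. For any such measure,
$$\Big(\inf_P\kappa(V_m)\Big)^{1/m}\to\rho(\lambda_*),$$
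where the infimum is over all complex $P$ without breakdown.

(c) We have $\rho(\omega)=1$ if and only if $\hat\nu=\omega$. We have $\rho(\lambda_*)=1$ if and only if $\hat\nu\le(s+1)\omega$.

*Proof.* (a) Apply Lemma 3.7 to $X_j=\Omega_j\varphi^{js}$. Since $\langle1/X_j\rangle_{l+js}=\langle1/\Omega_j\rangle_l$, it gives $\Gamma_m=\rho(\omega)^me^{o(m)}$. Now use Theorem 3.6 with $\delta=m^{-2}$ and the Borel–Cantelli lemma.

(b) *The extremal measure.* Let $\lambda_*$ be the equilibrium measure of $E$ for the upper semicontinuous weight $\exp(s^{-1}\int\log|z-\zeta|\,d\nu(\zeta))$. By [14, Thm. I.1.3], it has finite energy, and there is a constant $\gamma$ such that $U_{\lambda_*}\ge\gamma$ on its support and $U_{\lambda_*}\le\gamma$ quasi-everywhere on $E$. The extended maximum principle gives $U_{\lambda_*}\le\gamma+(s+1)\log|\varphi|$ off $E$. By (3.7), $\gamma=\gamma_{\lambda_*}$. We claim that
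$$\gamma_\lambda\le\gamma_{\lambda_*}\quad\Longrightarrow\quad U_\lambda=U_{\lambda_*}\text{ off }E. \tag{3.9}$$
Indeed, the assumption implies $\int\log|z-\zeta|\,d\lambda\le\int\log|z-\zeta|\,d\lambda_*$ on the support of $\lambda_*$. By the principle of domination [14, Thm. II.3.2], this inequality holds everywhere. The difference of its two sides is harmonic off $E$ and vanishes at infinity, so it vanishes off $E$. By (3.7) and (3.9), $\lambda_*$ is a minimizer, and all minimizers give the same $\rho$.

*Upper bound.* Take a sequence in $E$ with limit distribution $\lambda_*$. Use consecutive groups of $s$ points as the zeros of $\pi_1,\pi_2,\dots$, and let $\chi_j=\Omega_j\pi_1\cdots\pi_j$. Then $\frac1j\log|\chi_j|\to U_{\lambda_*}$ locally uniformly off $E$. Lemma 2.1(iii), (3.1) and Lemma 3.3(ii) give
$$\inf_P\kappa(V_m)\lesssim\max_{j<J,\ l<m}\|\chi_j\|_E|\langle1/\chi_j\rangle_l|.$$
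By (3.8) and Lemma 3.7, the right side is $\rho(\lambda_*)^me^{o(m)}$.

*Lower bound.* For $j\ge1$ and $k=js$, choose $y_1,\dots,y_k\in E$ to maximize $|\det[\Omega_j(y_i)y_i^{l-1}]_{i,l=1}^k|$. These points are distinct and are not zeros of $\Omega_j$. By maximality and Cramer's rule, the Lagrange basis $\ell_1,\dots,\ell_k$ of $\Omega_j\mathbb P_k$ at these points satisfies $\|\ell_i\|_E\le1$. Put $\tilde\chi_j=\Omega_j\prod_i(z-y_i)$ and $\tilde\chi_0=1$. For every multiple $p$ of $\Omega_j$,
$$\tilde\chi_jD_{\tilde\chi_j}p=p-\sum_ip(y_i)\ell_i,\qquad\text{so}\qquad\|\tilde\chi_jD_{\tilde\chi_j}p\|_E\le(k+1)\|p\|_E. \tag{3.10}$$

Taking $p=\chi_j$ gives $\|\tilde\chi_j\|_E\le(k+1)\|\chi_j\|_E$. By (3.8) along subsequences, every weak limit $\lambda$ of the normalized counting measures of the $y_i$ has $\gamma_\lambda\le\gamma_{\lambda_*}$. By (3.9), $\frac1j\log|\tilde\chi_j|\to U_{\lambda_*}$ locally uniformly off $E$.

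Now let $P$ be any shadow matrix without breakdown, and take $p=T_jq$ in (3.10). By Lemma 2.1(i), $p$ is a multiple of $\Omega_j$ and $D_{\tilde\chi_j}p=D_{\tilde\chi_j}q$. Hence $\|\tilde\chi_jD_{\tilde\chi_j}\|_E\le m\|T_j\|_E$. Lemma 3.3(ii) and (3.1) give
$$\max_{j<J,\ l<m}\|\tilde\chi_j\|_E|\langle1/\tilde\chi_j\rangle_l|\lesssim\kappa(V_m).$$
The left side does not depend on $P$. By (3.8) and Lemma 3.7, it equals $\rho(\lambda_*)^me^{o(m)}$.

(c) The function $U_\lambda-\gamma_\lambda-(s+1)\log|\varphi|$ is harmonic and nonpositive off $E$, and its value at infinity is $-\gamma_\lambda$. In particular, $\gamma_\lambda\ge0$. If $\rho(\lambda)=1$, then $U_\lambda>\gamma_\lambda$ off $E$. The function then has boundary limit zero and vanishes identically. The converse is immediate. Thus
$$\rho(\lambda)=1\iff U_\lambda=(s+1)\log|\varphi|\text{ off }E\iff\hat\nu+s\hat\lambda=(s+1)\omega.$$
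This proves the first assertion and the necessity in the second. If $\hat\nu\le(s+1)\omega$, then $\lambda=((s+1)\omega-\hat\nu)/s$ is a probability measure with $\rho(\lambda)=1$ and $\gamma_\lambda=0$. It is therefore a minimizer. ∎

*Remark.* A single shift outside $E$ already forces exponential growth. If $\mu_j\notin E$, then $\Phi_l(\mu_j)\sim\varphi(\mu_j)^l$ as $l\to\infty$. For pairs $(A,\mathbf v)$ as in Theorem 3.8, Theorem 3.1 and (3.2)–(3.3) then give $\liminf\kappa(V_m)^{1/m}\ge|\varphi(\mu_j)|>1$, whatever the other shifts and the shadow matrices are.

## 4. Examples

Let $A$ be a real banded Toeplitz matrix with nonconstant symbol $a(w)=\sum_{|l|\le p}a_lw^l$. Let $\mathbf v=\mathbf e_i$ with $2mp<i\le n-2mp$. For $q\in\mathbb P_{2m}$, the entries of $q(A)\mathbf v$ are the coefficients of the Laurent polynomial $q(a(w))$. Hence Hypothesis 3.2 holds with $M=\sqrt{4mp+1}$, where $E$ is the symbol curve together with the bounded components of its complement. This class includes the Grcar matrix used in [20]. The examples below use tridiagonal matrices with such a $\mathbf v$. All numbers are solutions of the stated equations, not simulations.

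**Example 1 (a constant shift).** Let $A=\frac12\operatorname{tridiag}(1,0,1)$, so that $E=[-1,1]$, and let all $\mu_j=0$. The skew-symmetric matrix $\frac12\operatorname{tridiag}(1,0,-1)$ gives a rotated segment and the same rates.

Here $U_\omega(\psi(w))-\gamma_\omega=\log|w^s(w+1/w)/2|$. So the Gaussian rate is the root $\rho>1$ of
$$\rho^{s+1}-\rho^{s-1}=2.$$

For the best rate, put $\alpha=1/(s+1)$ and $W(z)=\sqrt{(z^2-\alpha^2)/(z^2-1)}$ with $\operatorname{Re}W>0$. The function $(s+1)W(z)/z$ is the Cauchy transform of $\delta_0+s\lambda$, where $\lambda$ has density $(s+1)|W(x)|/(\pi s|x|)$ on $\alpha\le|x|\le1$. Integration gives, up to an additive constant,
$$U_\lambda=\frac{s+1}2\log\Big|\frac{1+W}{1-W}\Big|-\frac12\log\Big|\frac{W+\alpha}{W-\alpha}\Big|.$$
The right side vanishes on the support of $\lambda$ and increases with $|x|$ for $|x|<\alpha$. These are the equilibrium conditions, so $\lambda=\lambda_*$.

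The function $U_\lambda(\psi(w))-(s+1)\log|w|$ is a Poisson integral in the variable $w^{-2}$. Its boundary values are even, and monotone on $[0,\pi]$. Poisson integrals preserve this property, so the minimum on each circle $|w|=r$ is attained on the imaginary axis. Solving $U_\lambda(\mathrm iy)=\gamma_\lambda$ with $t=(s+1)W(\mathrm iy)$ gives $\rho(\lambda_*)=y+\sqrt{1+y^2}$, where
$$y^2=\frac{t^2-1}{(s+1)^2-t^2},\qquad(s+1)\operatorname{artanh}\frac t{s+1}=\operatorname{artanh}\frac1t,\qquad 1<t<s+1.$$

| $s$ | 1 | 2 | 4 | 6 |
|---|---|---|---|---|
| Gaussian $P$ | $\sqrt3$ | 1.521 | 1.348 | 1.268 |
| Best $P$ | $\sqrt2$ | 1.253 | 1.143 | 1.100 |

*Table 1. Limits of $\kappa(V_m)^{1/m}$ in Example 1.*

As $s\to\infty$, the equations give $\log\rho(\omega)\sim(\log s)/s$ and $\log\rho(\lambda_*)\sim0.6627\ldots/s$.

**Example 2 (polynomial conditioning).** Let $A=\operatorname{tridiag}(1,0,\eta)$ with $-1\le\eta\le1$, so that $\psi(w)=w+\eta/w$. As in [4], take $\mu_j=\psi(\xi_j)$, where $\xi_1,\xi_2,\ldots=1,-1,\mathrm i,-\mathrm i,\ldots$ is the van der Corput sequence on the unit circle. Then
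$$\Omega_j(\psi(w))=w^j\prod_{i\le j}(1-\xi_i/w)\prod_{i\le j}(1-\eta\bar\xi_i/w).$$
Let $2^{b-1}\le j<2^b$. Each of the index sets $(0,j]$ and $(j,2^b]$ is a union of at most $b$ dyadic intervals. Over such an interval, $\prod(1-\xi_ix)$ is a binomial with unimodular coefficients. The product over both sets is $1-x^{2^b}$. Therefore
$$\frac{1-|x|}{2j}\le\prod_{i\le j}|1-\xi_ix|\le2j\qquad(|x|\le1).$$
Cauchy's estimate on $|w|=1+1/m$ gives $\Gamma_m=O(m^6)$. By Theorem 3.6, a Gaussian $P$ yields $\kappa(V_m)\le(m/\delta)^C$ with probability at least $1-\delta$.

**Example 3 (a threshold for real shifts).** Take $\eta=-\beta$ with $0<\beta<1$. Then $E$ is an ellipse with horizontal semi-axis $1-\beta$ and vertical semi-axis $1+\beta$. Let the shifts be real, lie in $E$, and have limit distribution $\nu$.

Parametrize $\partial E$ by $\psi(e^{\mathrm i\vartheta})$, so that $d\omega=d\vartheta/2\pi$. For $l\ge1$ we have $\Phi_{2l}(w-\beta/w)=w^{2l}+(\beta/w)^{2l}$. Thus $\Phi_{2l}\ge2\beta^l$ on the real axis, with equality at $0$. Balayage preserves integrals of polynomials, so
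$$\int\cos(2l\vartheta)\,d\hat\nu\ge\frac{2\beta^l}{1+\beta^{2l}}.$$
In particular $\hat\nu\ne\omega$, and a Gaussian shadow matrix gives exponential growth for every $s$.

Suppose that $\hat\nu\le(s+1)\omega$. Integrating Fejér kernels in the variable $2\vartheta$ and passing to the limit gives
$$s+1\ \ge\ 1+4\sum_{l\ge1}\frac{\beta^l}{1+\beta^{2l}}=\Big(\sum_{l\in\mathbb Z}\beta^{l^2}\Big)^2, \tag{4.1}$$
where the equality is Jacobi's two-square identity. Conversely, for $\nu=\delta_0$ we have
$$\frac{d\hat\nu}{d\omega}=1+4\sum_{l\ge1}\frac{\beta^l\cos2l\vartheta}{1+\beta^{2l}},$$
whose maximum is the right side of (4.1).

Thus some choice of such real shifts, together with suitable complex shadow matrices, gives subexponential growth if and only if (4.1) holds. For the value $s=6$ used in [20], the ellipse may be at most about $4.5$ times as tall as it is wide.

## 5. Conclusions

The shifts of the IDR($s$) process impose a lower bound on $\kappa(V_m)$ that no shadow matrix can remove. Under the assumptions of Theorem 3.8, we determined the exact growth rate for Gaussian and for optimal shadow matrices. A Gaussian matrix needs shifts whose balayage is the equilibrium measure. An optimal one tolerates shifts up to $s+1$ times as dense.

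These results concern the basis in exact arithmetic, and they do not say that the approximation (1.1) is inaccurate when $\kappa(V_m)$ is large. We do not know whether the factor $e^{-C\sqrt{m\log B}}$ in Theorem 3.6 can be removed.

## Appendix A. Proof of Lemma 3.4

We combine two known ideas. The first is that a polynomial in Gaussian variables is rarely much smaller than its gradient (see Kane [9]). The second is Mahler's duality between the two types of Hermite–Padé polynomials [10, 11]. The forms we need are proved here.

For a multi-index $\mathbf k=(k_1,\dots,k_s)$ with $k=k_1+\dots+k_s\le m$, let
$$\tau_{\mathbf k}=\det\big[L_a(z^{l+i})\big],$$
with rows $(a,l)$, $0\le l<k_a$, and columns $0\le i<k$. Put $\tau_{\mathbf 0}=1$.

Choose a real basis of $\mathbb P_{2m}$ that is orthonormal for the norm $\|q(A)\mathbf v\|$. The values of the $L_a$ on this basis are $2ms$ independent standard normal variables. Each $\tau_{\mathbf k}$ is a polynomial of degree at most $m$ in them. It is not the zero polynomial: it is nonzero when $L_a$ is a sum of evaluations at $k_a$ real points, with all $k$ points distinct.

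Fix all variables but one. If the logarithmic derivative of $\tau_{\mathbf k}$ in that variable exceeds $t$ in modulus, the variable is within $m/t$ of one of at most $m$ roots. This has probability at most $m^2/t$. Take a union bound over the variables and the at most $(m+1)^s$ multi-indices, and apply Markov's inequality to the sum of squares of the variables. With probability at least $1-\delta$, for all such $\mathbf k$, all $a$ and all $q\in\mathbb P_{2m}$,
$$\tau_{\mathbf k}\ne0,\qquad\|\nabla\tau_{\mathbf k}\|\lesssim|\tau_{\mathbf k}|,\qquad|L_a(q)|\lesssim\|q\|_E. \tag{A.1}$$
We work on this event. The direct sums in Lemma 3.4 follow from $\tau_{(j,\dots,j)}\ne0$.

### A.1. Bounds for the monic polynomials

Let $k<m$. Since $\tau_{\mathbf k}\ne0$, there is a unique monic $r=r_{\mathbf k}$ of degree $k$ with $L_a(z^lr)=0$ for all $a$ and all $l<k_a$. There is also a unique $s\times s$ polynomial matrix $Y$ with
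$$Y_{ab}-\delta_{ab}z^{k_b}\in\mathbb P_{k_b},\qquad\sum_bL_b(Y_{ab}\,q)=0\quad(q\in\mathbb P_k).$$

We claim that $\det Y=r$. The determinant is monic of degree $k$. The cofactor $K_{ab}$ of $Y_{ab}$ has degree at most $k-k_b$. So for $l<k_b$,
$$L_b(z^l\det Y)=\sum_a\sum_{b'}L_{b'}\big(Y_{ab'}\,z^lK_{ab}\big)=0,$$
which proves the claim.

Next put
$$h_a=h_a(\mathbf k)=L_a(z^{k_a}r)=\sum_bL_b(Y_{ab}r)=\pm\tau_{\mathbf k+\mathbf e_a}/\tau_{\mathbf k}.$$
Differentiate the sum with respect to the Gaussian variables. The derivatives of $r$ lie in $\mathbb P_k$ and those of $Y_{ab}$ lie in $\mathbb P_{k_b}$. They contribute nothing, by the two orthogonality relations. Therefore
$$\|\nabla h_a\|^2=\sum_b\|(Y_{ab}r)(A)\mathbf v\|^2.$$
By (A.1), $\|\nabla h_a\|\lesssim|h_a|$, and so $\|Y_{ab}r\|_E\lesssim|h_a|$.

Since $Y_{aa}r$ is monic, this gives $1\lesssim|h_a|$. Since $h_a=L_a(\Phi_{k_a}r)$, we also have $|h_a|\lesssim\|r\|_E$. Consequently,
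$$\|r\|_E^{s+1}=\|\det(rY)\|_E\lesssim\prod_a|h_a|\lesssim\|r\|_E^s.$$
We have proved that
$$\|r_{\mathbf k}\|_E\lesssim1,\qquad1/|h_a(\mathbf k)|\lesssim1\qquad(k<m). \tag{A.2}$$

### A.2. Bounds for the dual functionals

Let $1\le k\le m$, and let $a,b$ range over the indices at which $\mathbf k$ is nonzero. Define
$$R_b=\frac{r_{\mathbf k-\mathbf e_b}}{h_b(\mathbf k-\mathbf e_b)},\qquad N_{ba}(z)=L_a\big(R_b[z,\cdot]\big),\qquad f_a(z)=\mathbf p_a^\top(zI-A)^{-1}\mathbf v.$$
By (3.3), (A.1) and (A.2), the polynomials $R_b$ and $N_{ba}$ have norms $\lesssim1$ on $E$. At infinity,
$$Z_{ba}:=R_bf_a-N_{ba}=\mathbf p_a^\top(zI-A)^{-1}R_b(A)\mathbf v=\delta_{ab}z^{-k_a}+O(z^{-k_a-1}).$$
Hence $\det Z=z^{-k}+O(z^{-k-1})$.

Let $\sigma_a$ be the determinant of $-N$ with column $a$ replaced by $(R_b)_b$. It is a polynomial with $\|\sigma_a\|_E\lesssim1$. By column operations, it also equals the determinant of $Z$ with column $a$ replaced by $(R_b)_b$. Thus
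$$\deg\sigma_a\le(k-1)-(k-k_a)<k_a.$$
Multilinearity gives $\det Z=\det(-N)+\sum_a\sigma_af_a$. Comparing negative powers of $z$, we find that the functional
$$\Lambda_{\mathbf k}(q)=\sum_aL_a(\sigma_aq)$$
satisfies $\Lambda_{\mathbf k}(z^l)=\delta_{l,k-1}$ for $l<k$. By (A.1), $|\Lambda_{\mathbf k}(q)|\lesssim\|q\|_E$ on $\mathbb P_m$.

Finally, let $\mathbf k(0)=\mathbf 0,\mathbf k(1),\dots$ be obtained by raising the coordinates by one in cyclic order, so that $\mathbf k(js)=(j,\dots,j)$. Then $\Lambda_{\mathbf k(i+1)}(r_{\mathbf k(l)})=\delta_{il}$. For $l\le i$ this follows from the values of $\Lambda_{\mathbf k(i+1)}$ on monomials, and for $l>i$ from the degree bound on $\sigma_a$. The same degree bound shows that $\Lambda_{\mathbf k(i+1)}$ vanishes on $\mathcal N_j$ when $i<js$. Therefore
$$S_jq=q-\sum_{i<js}\Lambda_{\mathbf k(i+1)}(q)\,r_{\mathbf k(i)},$$
and (A.2) gives $\|S_j\|_E\lesssim1$. ∎

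## References

1. R. Astudillo and M. B. van Gijzen, A restarted Induced Dimension Reduction method to approximate eigenpairs of large unsymmetric matrices, *J. Comput. Appl. Math.* 296 (2016).
2. B. Beckermann, The condition number of real Vandermonde, Krylov and positive definite Hankel matrices, *Numer. Math.* 85 (2000).
3. P. L. Duren, *Univalent Functions*, Springer, 1983.
4. B. Fischer and L. Reichel, Newton interpolation in Fejér and Chebyshev points, *Math. Comp.* 53 (1989).
5. J. B. Garnett and D. E. Marshall, *Harmonic Measure*, Cambridge University Press, 2005.
6. W. Gautschi, The condition of polynomials in power form, *Math. Comp.* 33 (1979).
7. A. Greenbaum, On the role of the left starting vector in the two-sided Lanczos algorithm and nonsymmetric linear system solvers, in *Numerical Analysis 1997*, Longman, 1998.
8. M. H. Gutknecht and J.-P. M. Zemke, Eigenvalue computations based on IDR, *SIAM J. Matrix Anal. Appl.* 34 (2013).
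9. D. M. Kane, A small PRG for polynomial threshold functions of Gaussians, *Proc. FOCS*, 2011.
10. K. Mahler, Perfect systems, *Compositio Math.* 19 (1968).
11. E. M. Nikishin and V. N. Sorokin, *Rational Approximations and Orthogonality*, AMS, 1991.
12. B. Philippe and L. Reichel, On the generation of Krylov subspace bases, *Appl. Numer. Math.* 62 (2012).
13. L. Reichel, Newton interpolation at Leja points, *BIT* 30 (1990).
14. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
15. Z. Shen and K. Serkh, On polynomial interpolation in the monomial basis, arXiv:2212.10519.
16. G. L. G. Sleijpen, P. Sonneveld and M. B. van Gijzen, Bi-CGSTAB as an induced dimension reduction method, *Appl. Numer. Math.* 60 (2010).
17. P. Sonneveld, On the convergence behavior of IDR($s$) and related methods, *SIAM J. Sci. Comput.* 34 (2012).
18. P. Sonneveld and M. B. van Gijzen, IDR($s$): a family of simple and fast algorithms for solving large nonsymmetric systems of linear equations, *SIAM J. Sci. Comput.* 31 (2008).
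19. M. B. van Gijzen, G. L. G. Sleijpen and J.-P. M. Zemke, Flexible and multi-shift induced dimension reduction algorithms for solving large sparse linear systems, *Numer. Linear Algebra Appl.* 22 (2015).
20. Q. Xue, X. Yue and X.-M. Gu, Error analysis of Krylov subspace approximation based on IDR($s$) method for matrix function bilinear forms, arXiv:2509.08563.
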